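# The Price of Cross-Validation in Adversarial Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial balancing reweights a source sample by exponentiated gradient steps against a discriminator. Its authors recommend computing the discriminator's predictions by cross-validation. We show that this can destroy the root-$n$ balance that training predictions guarantee. Consider two i.i.d. samples of large size $n$ whose density ratio is at most $B$, with $100\le B\le\sqrt n$. For a kernel discriminator with linear loss, $K$ fixed folds and learning rates at most one, the worst-case imbalance under the best tuning has exact order
$$\sqrt{\frac{\log B}{K\log n}}+\frac{\log B}{\log n}.$$
This covers two folds through leave-one-out, and the second term remains a lower bound when the folds change between rounds and the learning rates are unrestricted. For the 0-1 loss and each fixed $K$, we construct a problem with strict overlap on which, with high probability, decision stumps trained on fixed folds leave the bias almost unchanged, whatever the learning rates and stopping rule. For fixed $K$ and $B$, redrawing the folds and capping the weights together restore the root-$n$ rate for kernels and for VC classes.

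## 1 Introduction

Weighting methods estimate a causal effect by making the covariates of a treatment group resemble those of a target population. The adversarial method of Ozery-Flato et al. (2018) does this with an ordinary classifier. In each round a discriminator is trained to separate the two samples, and source units that it mistakes for target units gain weight. Their error bound has two terms, the remaining imbalance and the variability of the weights. It leaves open how small the algorithm makes either term.

The same paper suggests two improvements. The first is to obtain the predictions by cross-validation, so that no unit is scored by a discriminator trained on it. The second is to extend the method to other discrepancies, such as the maximum mean discrepancy (MMD). The first suggestion looks harmless, since sample splitting is standard in causal inference. Inside a balancing loop, however, it removes a feedback. A fold that has received too much weight is no longer visible to the discriminator that updates it.

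We determine the cost of this exactly for an MMD discriminator with fixed folds and learning rates at most one (Theorem 1). For a fixed bound $B\ge100$ on the density ratio, the worst-case imbalance rises from $O(n^{-1/2})$ to order $(\log n)^{-1/2}$ with a constant number of folds, and leave-one-out improves it only to order $1/\log n$. For the 0-1 loss, a constant number of fixed folds can make the method inconsistent under every tuning (Theorem 2). We then give a repair that keeps the predictions held out (Theorem 3). These results contradict neither the bound of Ozery-Flato et al., which applies to any given weights, nor their experiments, which used training predictions.

## 2 Problem setup

Let $x_1,\dots,x_n\sim P$ and $x_1',\dots,x_n'\sim Q$ be independent i.i.d. samples from a source and a target distribution. For the effect on the treated, these are the covariates of the controls and of the treated. We assume the overlap condition $Q\le BP$.

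Outcomes $y_i$ are observed in the source sample. Their conditional mean $f(x)$ is the same in both populations, and the goal is to estimate $Qf=\int f\,dQ$. Weights are a probability vector $u\in\mathbb R^n$, and the estimate is $\sum_iu_iy_i$. The *residual* of $u$ is the signed measure
$$R=\sum_{i=1}^n\Big(\frac1n\delta_{x_i'}-u_i\delta_{x_i}\Big).$$
Up to sign, $Rf$ is the conditional bias of the estimate for the mean of $f$ over the target sample.

Logarithms are natural, $c$ and $C$ denote positive absolute constants, and suprema over function classes are assumed measurable.

## 3 Background on adversarial balancing

Source units have label 0 and target units have label 1. Under the 0-1 loss, the weighted error of a classifier $h$ is $1-Rh$. The discriminator therefore maximizes $Rh$ over a family $\mathcal H$ that is closed under $h\mapsto1-h$. Starting from uniform weights $u^0$, the generator takes the predictions $g_i^t$ of round $t$ and sets
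$$u_i^{t+1}\propto u_i^t\exp(\alpha_tg_i^t),\qquad\alpha_t\ge0. \tag{1}$$
The learning rates used by Ozery-Flato et al. are at most one. We write $\tau_t=\sum_{s<t}\alpha_s$. With *training predictions*, one discriminator is fitted to $R$ and evaluated at every $x_i$.

## 4 Cross-validated balancing weights

### 4.1 Discrepancy objective

We consider two discriminators. Each is trained on a signed measure $\mu$ and has an associated imbalance $\Delta(u)$.

The **0-1 discriminator** returns a maximizer of $\mu h$ over $\mathcal H$. Its imbalance is $\Delta(u)=\max_{h\in\mathcal H}|Rh|$, which is half the $\mathcal H$-divergence.

The **kernel discriminator** uses a feature map $\phi$ into the unit ball of a separable Hilbert space. It minimizes the linear loss $-\mu\langle\theta,\phi\rangle+\frac12\|\theta\|^2$ over $\theta$, and so returns the MMD witness $x\mapsto\langle\mu\phi,\phi(x)\rangle$. Its imbalance is the MMD, $\Delta(u)=\|R\phi\|$.

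### 4.2 Weight learning algorithm

Let $K\ge2$ divide $n$, and put $\kappa=1-1/K$. For a partition of $[n]$ into equal folds $F_1,\dots,F_K$, let $R_k$ be the part of the sum defining $R$ with $i\in F_k$.

> **Algorithm 1** (cross-validated adversarial balancing). For $t=0,1,\dots$:
> 1. For each $k$, train a discriminator $d_k$ on $R-R_k$ at the current weights $u^t$.
> 2. Set $g_i^t=d_k(x_i)$ for $i\in F_k$.
> 3. Update the weights by Equation 1.

As in ordinary weighted cross-validation, the training units keep their current weights. The folds are *fixed* if one partition, independent of the data, is used throughout. Leave-one-out is the case $K=n$. The folds are *redrawn* if each round uses an independent, uniformly random partition.

## 5 Theoretical results

We begin with two lower bounds for the kernel discriminator, and show that together they give the exact rate. We then turn to the 0-1 loss and to the repair. Each lower bound controls $Rf$, with a fixed sign, for a single outcome function $f$ in all rounds at once. It therefore also covers data-dependent learning rates, stopping rules and averages of iterates.

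### 5.1 Lower bounds for the kernel discriminator

In Sections 5.1 and 5.2, $n$ exceeds an absolute constant, $100\le B\le\sqrt n$, and
$$\lambda=\frac{\log B}{\log n}.$$
Both examples use $\phi(x)=x$ on the unit disc of $\mathbb R^2$, a source with three atoms, and a target with one. Two-sided positivity can be imposed by replacing $Q$ with $(1-n^{-2})Q+n^{-2}P$, which changes the sample with probability at most $1/n$.

The first obstruction is a single unit whose discriminator never sees its weight.

**Lemma 1.** *There are $P,Q$ with $Q\le BP$ and a linear function $f$ of norm one for which the following holds with probability at least $1/3$. For every $K$, every sequence of partitions and all learning rates $\alpha_t\ge0$, we have $Rf\ge\lambda/64$ in every round.*

*Proof.* Put $\varepsilon=\lambda/32$, $a=(\varepsilon,0)$ and $o=(\frac12,\frac12)$. Let $Q=\delta_a$. Let $P$ give mass $1/B$ to $a$, mass $1/n$ to $o$, and the rest to the origin. With probability tending to $1/e$, the source sample contains exactly one copy of $o$ and at most $2n/B$ copies of $a$.

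On this event we show by induction that the total weight $u(a)$ at $a$ never exceeds $1/4$. A unit at the origin always has prediction 0. A unit at $a$ has prediction at most $\varepsilon^2$, because the first coordinate of $(R-R_k)\phi$ is at most $\varepsilon$. The unit at $o$ is absent from its own training set. While $u(a)\le1/4$, its prediction is therefore at least $\frac\varepsilon2(\kappa-\frac14)\ge\varepsilon/8$.

Suppose the claim holds before round $t$, and put $s=\varepsilon^2\tau_t$. The unnormalized weights are $1$ at the origin, at most $e^s$ at $a$, and at least $e^{s/(8\varepsilon)}$ at $o$. If $s\le\frac12\log B$, comparison with the origin gives
$$u^t(a)\le\frac{(2n/B)\sqrt B}{0.9n}<\frac14.$$
Otherwise $s/(16\varepsilon)>\log n$, and comparison with $o$ gives
$$u^t(a)\le\frac{2n}B\,e^{s-s/(8\varepsilon)}\le\frac{2n}B\,e^{-s/(16\varepsilon)}<\frac14.$$
For $f(x)=\langle(1,-1),x\rangle/\sqrt2$ we conclude that $Rf=\varepsilon(1-u^t(a))/\sqrt2\ge\varepsilon/2$. ∎

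The second obstruction acts on whole folds. The discriminators of folds $j$ and $k$ differ by $(R_k-R_j)\phi$, and the resulting updates enlarge the difference between the two folds. Sampling noise grows roughly like $e^{\tau/K}$, so only a total learning rate of order $K\log n$ is available for balancing.

**Lemma 2.** *Let $K\le\log n$ and let the folds be fixed. There are $P,Q$ with $Q\le BP$ and a linear function $f$ of norm one for which the following holds with probability at least $1/3$. For all learning rates $\alpha_t\in[0,1]$ and in every round,*
$$Rf\ge\frac1{16}\sqrt{\lambda/K}\qquad\text{and}\qquad\max_inu_i^t\le\max(3K,B).$$

*Proof.* See Appendix B. ∎

### 5.2 The exact rate

The next lemma shows that there is no further obstruction.

**Lemma 3.** *Let the folds be fixed and $\alpha_t\equiv1$. For every $K$, every feature map and all $Q\le BP$,*
$$\mathbb E\min_{t\le\log^2n}\Delta(u^t)\le C\big(\sqrt{\lambda/K}+\lambda\big).$$

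*Proof.* See Appendix C. ∎

**Theorem 1.** *Let $n$ exceed an absolute constant, let $K\ge2$ divide $n$, and let $100\le B\le\sqrt n$. For the kernel discriminator with $K$ fixed folds,*
$$\sup_{\phi,\;Q\le BP}\ \mathbb E\inf_{\alpha_0,\alpha_1,\ldots\in[0,1]}\ \inf_t\ \Delta(u^t)\ \asymp\ \sqrt{\frac{\log B}{K\log n}}+\frac{\log B}{\log n},$$
*with absolute implied constants.*

*Proof.* Lemma 3 gives the upper bound. If $K\ge1/\lambda$, the second term dominates and Lemma 1 applies. Otherwise the first term dominates and $K\le\log n$, so Lemma 2 applies. ∎

Additional folds thus improve the worst case until $K$ reaches $\log n/\log B$, and by at most a constant factor after that. The upper bound needs no oracle, because $\Delta(u^t)$ can be computed from the covariates.

### 5.3 Inconsistency under the 0-1 loss

A 0-1 discriminator responds discontinuously to its training set, so the folds can disagree from the first round. We construct a problem in which each fold then uses only two classifiers, forever.

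Fix $K$ and a large integer $m\ge\max(30,K)$, and put $\eta=1/(60K)$. The covariates are binary. They consist of an outcome coordinate $y$, *tags* $a_z$ for $z\in[m]$, and *locks* $b_A$ for the subsets $A\subset[m]$ of size $K-1$. Under $P$, $y$ is a fair coin independent of everything else. With probability $0.02$, all tags and locks are set to one. Otherwise the unit is *ordinary* and is generated as follows.

- Draw $J=0$ with probability $1/4$, and otherwise draw $J$ uniformly from $[m]$.
- Set $a_z=\mathbb 1[J\in\{0,z\}]$.
- Given $J$, draw the locks independently, with $\Pr(b_A=1\mid J)=\frac13-\eta\,\mathbb 1[J\in A]$.

The target is $Q=(1-\nu)\delta_{\mathbf 1}+\nu P$, where $\mathbf 1$ is the all-ones vector and $\nu>0$. Thus $\nu P\le Q\le100P$. The family $\mathcal H$ consists of the decision stumps, that is, the coordinates and their negations.

At first, sampling noise leads each fold to choose a different tag. The tags chosen by the other folds then leave a permanent trace in its training set, and this trace selects its lock.

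**Lemma 4.** *Fix $K\ge2$ and $\delta\in(0,1)$, and use fixed folds. There is an $m$ such that, for each sufficiently small $\nu$ and all large $n$, the following holds with probability at least $1-\delta$. There are distinct $z_1,\dots,z_K$ such that, for all learning rates and in every round, every maximizer of $(R-R_k)h$ is either $a_{z_k}$ or $b_{A_k}$, where $A_k=\{z_j:j\ne k\}$.*

*Proof.* See Appendix D. ∎

**Theorem 2.** *For every $K\ge2$ and $\delta\in(0,1)$ there are $\nu>0$, distributions $\nu P\le Q\le100P$ on finitely many binary covariates, and a coordinate $y$ with the following property. Run Algorithm 1 with decision stumps and $K$ fixed folds. For all large $n$, with probability at least $1-\delta$,*
$$|Ry-\tfrac12|\le\delta\qquad\text{and}\qquad\max_inu_i^t\le10$$
*hold in every round $t\ge0$, for all learning rates $\alpha_t\ge0$ and all ways of breaking ties.*

*Proof.* Apply Lemma 4 with $\delta/2$, taking $\nu\le\delta$. Up to a factor common to all folds, the weights in fold $j$ are given by
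$$W_j=s_j^{\,1-a_{z_j}}\,r_j^{\,1-b_{A_j}},\qquad s_j,r_j\in(0,1],\qquad s_jr_j=e^{-\tau_t}. \tag{2}$$
Every such function takes values in $[0,1]$, is independent of $y$ under $P$, and has $PW_j\ge0.02+0.98/12>0.1$. On a finite space the law of large numbers is uniform over $[0,1]$-valued functions. Hence, uniformly over Equation 2, the weighted source mean of $y$ converges in probability to $1/2$, and the average unnormalized weight exceeds $0.1$ with probability tending to one. The target mean of $y$ converges to $1-\nu/2$. ∎

The outcome function here belongs to $\mathcal H$, so the outcome model of Ozery-Flato et al. is correctly specified. The weights are bounded, so their variability gives no warning.

The cross-validated imbalance $\widehat\Delta_t=\sum_kR_kd_k$ also misses the failure. It satisfies $\widehat\Delta_t\le1-u^t\cdot g^t$. Round $t$ multiplies the average of the weights in Equation 2 by $1-(1-e^{-\alpha_t})(1-u^t\cdot g^t)$, and this average stays in $[0.1,1]$. Therefore
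$$\sum_t(1-e^{-\alpha_t})\max(\widehat\Delta_t,0)\le\log10.$$
With a constant learning rate, the held-out discriminator is in the limit no better than chance, while the true imbalance stays at least $\frac12-\delta$.

### 5.4 Restoring the root-$n$ rate

By *capping* we mean replacing each iterate with its Kullback–Leibler projection onto the probability vectors satisfying $u_i\le2B/n$ for all $i$. This requires a known bound $B$.

**Theorem 3.** *Let $Q\le BP$ for some $B\ge1$. Run Algorithm 1 with redrawn folds and capping, and return $\bar u=\frac1n\sum_{t<n}u^t$. Then $\|\bar u\|_2^2\le2B/n$, and:*

1. *for the 0-1 discriminator over a family of VC dimension $V$, with $\alpha_t=n^{-1/2}$, we have $\mathbb E\Delta(\bar u)\le C\sqrt{KVB/n}$;*
2. *for the kernel discriminator, with $\alpha_t=1/2$, we have $\mathbb E\Delta(\bar u)\le C\sqrt{B/n}$.*

*With training predictions, both imbalance bounds hold with or without capping, and without the factor $K$.*

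*Proof.* See Appendix E. ∎

For fixed $K$, $V$ and $B$, both terms in the error bound of Ozery-Flato et al. are now $O_P(n^{-1/2})$. Neither change suffices alone. Redrawing without capping is subject to Lemma 1. Capping without redrawing is subject to Theorem 2, and to Lemma 2 when $K\le B/2$, because the cap is never reached in those examples.

## 6 Related work

Root-$n$ imbalance is well understood when balance is optimized on the full sample. It follows by comparison with the true density ratio, as in kernel mean matching (Huang et al., 2007) and the methods reviewed by Ben-Michael et al. (2021). Hirshberg and Wager (2021) prove efficiency of augmented minimax weights. Our upper bounds use the same comparison, together with the entropy potential of Kivinen and Warmuth (1997) and Freund and Schapire (1999), and the projection step of Herbster and Warmuth (2001). The part of Theorem 3 about training predictions is a standard consequence of these ideas and is included as a baseline.

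Cross-fitting (Chernozhukov et al., 2018) applies nuisance functions learned on other folds. Cross-balancing (Jin and Zubizarreta, 2025) learns features on one fold and balances them directly on another. These methods do not feed held-out updates back into one another's training sets, and our lower bounds do not apply to them.

The closest precedent is in boosting. Iterated bagging (Breiman, 2001) passes out-of-bag residuals from one round to the next. Prokhorenkova et al. (2018) show that these residuals are still shifted, and that leave-one-out target statistics can reveal the held-out label. Parker et al. (2007) describe how negative dependence between training and test folds biases cross-validation. Kearns and Ron (1999) and Nachum et al. (2026) study its limits as an estimator of risk. We know of no earlier lower bound or convergence rate for balancing weights driven by cross-validated predictions.

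## 7 Discussion

We studied what happens when a discriminator is prevented from seeing the weights that it updates. A single unit can then absorb the weight, and fixed folds can drift apart. For the kernel discriminator these two effects account for the whole worst-case rate. In practice, the results favor training predictions from a family of controlled complexity, or redrawn folds with a cap. They also favor checking balance on the pooled sample.

Our statements concern the worst case, and we ran no experiments. The kernel examples depend on $n$, and the constants are not optimized. The example of Theorem 2 does not depend on $n$, but it uses many covariates with exact population ties. We have not determined the 0-1 rate for leave-one-out or for redrawn folds without a cap. For fixed folds and unbounded learning rates, we only know that the kernel rate lies between the bounds of Lemmas 1 and 3.

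## Appendix A. Standard tools

**The potential.** Suppose the entries of $g^t$ lie in an interval of length $\ell$. By Hoeffding's lemma, every probability vector $v$ satisfies
$$\mathrm{KL}(v\|u^{t+1})-\mathrm{KL}(v\|u^t)\le-\alpha_t(v-u^t)\cdot g^t+\alpha_t^2\ell^2/8. \tag{3}$$
If $v$ obeys the cap, this also holds with capping, by the Pythagorean inequality for KL projections.

**A maximal inequality.** For a family of VC dimension $V$, fixed points $z_i$, coefficients $c_i$ and independent random signs $\sigma_i$,
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_i\sigma_ic_ih(z_i)\Big|\le C\sqrt V\,\|c\|_2. \tag{4}$$
This is the entropy integral bound combined with the uniform covering bound for VC classes (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4).

**The comparator.** Let $\rho=dQ/dP$ and $\bar\rho=\frac1n\sum_i\rho(x_i)$. Put $v_i=\rho(x_i)/(n\bar\rho)$ if $\bar\rho\ge1/2$, and $v_i=1/n$ otherwise. Then $v_i\le2B/n$ and $\mathrm{KL}(v\|u^0)\le\log 2B$. In both cases $\sum_i|v_i-\rho(x_i)/n|\le3|1-\bar\rho|$. Since $P\rho^2\le B$, a variance calculation in the kernel case, and symmetrization with Equation 4 in the 0-1 case, give respectively
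$$\mathbb E\Delta(v)^2\le CB/n\qquad\text{and}\qquad\mathbb E\Delta(v)\le C\sqrt{VB/n}. \tag{5}$$

## Appendix B. Proof of Lemma 2

Put $\varepsilon=\frac18\sqrt{\lambda/K}$, $a=(0,\varepsilon)$ and $Q=\delta_a$. Let $P$ give mass $1/B$ to $a$ and divide the rest equally between $(\pm1,0)$. Let $f$ be the second coordinate, so that $Rf=\varepsilon(1-u(a))$.

**The event.** Let $np_k^\pm$ be the number of source units of fold $k$ at $(\pm1,0)$. With probability tending to one, there are at most $2n/B$ source units at $a$, and $Kp_k^\pm\in[0.49,0.51]$ for all $k$.

Put $X=n(p_1^+-p_2^+)$, $Y=n(p_1^--p_2^-)$ and $N=n/K$. The variable $X+Y$ is centered with variance at most $2N/B$, so $|X+Y|<\sqrt N/2$ with probability at least $0.92$. The variable $X-Y$ is a sum of $2N$ independent, centered, bounded terms, with total variance at least $1.98N$. By the Berry–Esseen theorem, $|X-Y|>\sqrt N/2$ with probability at least $0.7$ for large $n$. Thus $XY<0$ with probability at least $0.6$.

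We work on the intersection of these events. After exchanging two folds if necessary, $p_1^+\ge p_2^++1/n$ and $p_2^-\ge p_1^-+1/n$.

**The recursion.** The unnormalized weights in fold $k$ are $e^{\pm\theta_k}$ at $(\pm1,0)$ and at most $e^{\varepsilon^2\tau_t}$ at $a$. Let $Z$ be the average unnormalized weight, and define
$$Z_0=\sum_k\big(p_k^+e^{\theta_k}+p_k^-e^{-\theta_k}\big),\qquad\mu_k=\frac{p_k^+e^{\theta_k}-p_k^-e^{-\theta_k}}Z.$$
A round adds $-\alpha_t\sum_{j\ne k}\mu_j$ to $\theta_k$. It therefore adds $\alpha_t(\mu_j-\mu_k)$ to $\theta_j-\theta_k$. Put $M=\max_k|\theta_k|$ and $D=\max_k\theta_k-\min_k\theta_k$.

We prove by induction that $u^t(a)\le1/2$. Assume this in all rounds before $t$. In those rounds $Z\le2Z_0\le2.04\cosh M$. We will use that $\cosh\theta\ge e^{-1}\cosh M$ whenever $\theta$ is within distance one of $\pm M$.

*While $D<1$.* Let $\gamma=\theta_1-\theta_2$, which starts at zero. If $\gamma\ge0$, then
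$$Z(\mu_1-\mu_2)\ge\frac{0.98}K(\sinh\theta_1-\sinh\theta_2)+\frac2n\cosh\theta_1\ge\frac{\cosh M}e\Big(\frac{0.98\gamma}K+\frac2n\Big).$$
Hence $\mu_1-\mu_2\ge(\gamma+1/n)/(6K)$. So $\gamma$ stays nonnegative, and a step of size $\alpha\le1$ multiplies $\gamma+1/n$ by at least $1+\alpha/(6K)\ge e^{\alpha/(7K)}$. It follows that $\tau\le7K\log2n$ as long as $D$ has stayed below one, and that $\tau\le7K\log2n+1$ when $D$ first reaches one.

*Once $D\ge1$.* Let $\theta_j$ and $\theta_k$ be the largest and smallest parameters. The interval between them contains a unit interval with an endpoint at $\pm M$. Therefore
$$Z(\mu_j-\mu_k)\ge\frac{\sinh\theta_j-\sinh\theta_k-0.04\cosh M}K\ge\frac{(e^{-1}-0.04)\cosh M}K.$$
A step of size $\alpha$ now increases $D$ by at least $\alpha/(7K)$.

In either case, at round $t$ we have $D\ge\tau_t/(7K)-\log2n$.

**Closing the induction.** We have $Z_0\ge\max(0.98,\ 0.49e^{D/2}/K)$ and
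$$\frac{u^t(a)}{1-u^t(a)}\le\frac{2e^{\varepsilon^2\tau_t}}{BZ_0}. \tag{6}$$
If $\varepsilon^2\tau_t\le\frac12\log B$, the right side is at most $2/(0.98\sqrt B)<1$. Otherwise $\tau_t>32K\log n$. Since $\varepsilon^2\le1/(28K)$, the right side is then at most
$$K\sqrt n\,e^{-\tau_t/(28K)}\le Kn^{1/2-8/7}<1.$$
Thus $u^t(a)\le1/2$ and $Rf\ge\varepsilon/2$.

Finally, the right side of Equation 6 is below one, so $nu_i^t\le B/2$ for units at $a$. For the other units, $nu_i^t\le1/p_k^\pm\le3K$. ∎

## Appendix C. Proof of Lemma 3

Put $L=\log n$, $r=L/20$, $\Gamma=4(1+\log2B)$ and
$$T=\Big\lfloor\min\Big(\frac{KL}{40},\ \frac{L^2}{1600\,\Gamma}\Big)\Big\rfloor.$$
For large $n$ we have $1\le T\le L^2$. The weights in fold $k$ are proportional to $e^{\langle\theta_k,\phi\rangle}$, and each round adds $(R-R_k)\phi$ to $\theta_k$. We show that the folds remain close for $T$ rounds.

**Uniform concentration.** Define $z(\theta)=Pe^{\langle\theta,\phi\rangle}$, its source-sample version $\hat z(\theta)$, and
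$$M(\theta)=P\big(e^{\langle\theta,\phi\rangle}\phi\big),\qquad\widehat M_k(\theta)=\frac1n\sum_{i\in F_k}e^{\langle\theta,\phi(x_i)\rangle}\phi(x_i).$$
Expanding the exponential in Hilbert tensor powers gives
$$\sup_{\|\theta\|\le r}\Big\|\widehat M_k(\theta)-\frac{M(\theta)}K\Big\|\le\sum_{l\ge0}\frac{r^l}{l!}\Big\|\frac1n\sum_{i\in F_k}\big(\phi(x_i)^{\otimes(l+1)}-P\phi^{\otimes(l+1)}\big)\Big\|.$$
Each norm on the right has second moment at most $1/(nK)$. By Minkowski's inequality, the left side has second moment at most $e^{2r}/(nK)$. In the same way, the quantities
$$\sup_{\|\theta\|\le r}|\hat z(\theta)-z(\theta)|\qquad\text{and}\qquad\Big\|\frac1n\sum_{i\in F_k}\phi(x_i')-\frac{Q\phi}K\Big\|$$
have second moments at most $e^{2r}/n$ and $1/(nK)$.

The second moments of these $2K+1$ deviations sum to at most $3n^{-9/10}$. By Markov's inequality and Equation 5, with probability at least $1-Cn^{-1/10}$ all of them are at most $n^{-2/5}$, and $\Delta(v)\le n^{-1/5}$. We work on this event.

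**The induction.** Let $D_t=\max_{j,k}\|\theta_j-\theta_k\|$ and $\beta_t=\max_{j,k}\|(R_j-R_k)\phi\|$ in round $t$. We claim that, for $t\le T$,
$$\max_k\|\theta_k\|\le r\qquad\text{and}\qquad D_t\le4tn^{-7/20}(1+4/K)^t. \tag{7}$$
Both hold at $t=0$. Suppose they hold through a round $t<T$. Since $(1+4/K)^T\le n^{1/10}$, we have $D_t\le4L^2n^{-1/4}$.

The average unnormalized weight $Z$ satisfies $Z\ge e^{-r}$, and also $Z\ge e^{-D_t}\hat z(\theta_k)\ge z(\theta_k)/2$ for each $k$. Moreover,
$$\|M(\theta_j)-M(\theta_k)\|\le(e^{D_t}-1)z(\theta_k)\le2D_tz(\theta_k).$$
The source part of $R_k\phi$ is $-\widehat M_k(\theta_k)/Z$. Hence
$$\beta_t\le2n^{-2/5}(1+e^r)+\frac{4D_t}K\le4n^{-7/20}+\frac{4D_t}K\le n^{-1/5}.$$
Since $D_{t+1}\le D_t+\beta_t$, the second part of Equation 7 holds at $t+1$.

Next write $(R-R_k)\phi=\kappa R\phi+e_k$, where $\|e_k\|\le\beta_t$, and put $\Delta_t=\Delta(u^t)\le2$. Then
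$$(v-u^t)\cdot g^t\ge\kappa\Delta_t^2-2\Delta(v)-2\beta_t,\qquad\|g^t\|_\infty\le\kappa\Delta_t+\beta_t.$$
By Equation 3, the potential changes by at most
$$-(\kappa-\kappa^2/2)\Delta_t^2+2\Delta(v)+5\beta_t\le-\Delta_t^2/4+7n^{-1/5}.$$
Summing over rounds gives $\sum_{s\le t}\Delta_s^2\le\Gamma$. At round $t+1$, therefore,
$$\|\theta_k\|\le\sum_{s\le t}(\Delta_s+\beta_s)\le\sqrt{\Gamma T}+1\le r,$$
which completes the induction.

We conclude that $\min_{t<T}\Delta_t^2\le\Gamma/T\le C(\lambda/K+\lambda^2)$. The complementary event contributes at most $Cn^{-1/10}\le C\lambda$ to the expectation. ∎

## Appendix D. Proof of Lemma 4

For $z\in[m]$, call the ordinary units with $J=z$ *cell $z$*. Each cell has probability $q=0.98\cdot3/(4m)$. Put $\xi=q\eta^2/10$ and take $\nu\le\xi/2$. Let $\widehat P_j$ and $\widehat Q_j$ be the empirical distributions of fold $j$, where source units carry their latent variables. Let $N_{j,z}$ be the $\widehat P_j$-mass of cell $z$. For a given $k$, $\operatorname{avg}$ denotes the average over $j\ne k$.

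**The event.** We claim that $m$ and $\gamma>0$ can be chosen so that, for small $\nu$ and large $n$, the following hold with probability at least $1-\delta$. Here $\gamma_n=\gamma/\sqrt n$.

- **(E1)** For every $j$, $|\widehat P_jf-Pf|\le\xi$ for all $[0,1]$-valued $f$, and $\widehat Q_j(\{\mathbf 1\})\ge1-\xi$.
- **(E2)** There are distinct $z_1,\dots,z_K$ with $\operatorname{avg}(N_{j,z}-N_{j,z_k})\ge\gamma_n$ for all $k$ and all $z\ne z_k$.
- **(E3)** $|\widehat Q_j(a_z-a_{z'})|\le\gamma_n/20$ for all $j,z,z'$.

Condition E1 follows from the law of large numbers. For E2, the multinomial central limit theorem shows that the rescaled differences $N_{j,z}-N_{j,z'}$ converge jointly to $G_{j,z}-G_{j,z'}$, where the $G_{j,z}$ are independent standard normals. Put $U_{k,z}=\sum_{j\ne k}G_{j,z}/\sqrt{K-1}$. These variables are independent across $z$. For $k\ne l$, the correlation of $U_{k,z}$ and $U_{l,z}$ is $\varrho=(K-2)/(K-1)<1$.

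Fix $b>0$ and define $x$ by $m\Phi(-x)=b$, where $\Phi$ is the normal distribution function. If $U_{k,\cdot}$ and $U_{l,\cdot}$ have the same minimizer, then either one minimum exceeds $-x$, or some $z$ has $U_{k,z}+U_{l,z}\le-2x$. The probability of this is at most
$$2e^{-b}+m\,\Phi\big(-x\sqrt{2/(1+\varrho)}\big).$$
The second term tends to zero as $m\to\infty$. Taking $b$ and then $m$ large makes all $K$ minimizers distinct with probability as close to one as we wish. They are almost surely unique, so E2 follows for small $\gamma$. Finally, $\widehat Q_j(a_z-a_{z'})$ is centered with variance at most $\nu K/n$, so Chebyshev's inequality gives E3 for small $\nu$.

**The invariant.** We show by induction that the weights have the form of Equation 2 and are in one of two phases:

- **Phase I:** all $r_j=1$, and the common value of the $s_j$ exceeds $0.9$.
- **Phase II:** all $s_j\le0.9$.

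It suffices to prove that fold $k$ chooses $a_{z_k}$ in Phase I, and one of $a_{z_k},b_{A_k}$ in Phase II. Fix $k$, and put $\widehat S(h)=\operatorname{avg}\widehat P_j(W_jh)$ and $S(h)=\operatorname{avg}P(W_jh)$. The fold maximizes the score
$$\kappa^{-1}(R-R_k)h=\operatorname{avg}\widehat Q_jh-\Lambda\widehat S(h),$$
where $1/\Lambda$ is the average of all the unnormalized weights. We have $\Lambda\ge1$ and $\Lambda\widehat S(1)\le1/\kappa\le2$. By E1, a coordinate $h$ strictly beats a coordinate $h'$ whenever
$$S(h')-S(h)\ge q\eta^2. \tag{8}$$

Let $c_z$ be the contribution of cell $z$ to $S(1)$, let $c_0$ be that of the ordinary units with $J=0$, and put $c_*=\sum_{z=0}^mc_z$. Then $c_0\ge0.98/12$, $S(1)=0.02+c_*$, and
$$S(y)=\frac{S(1)}2,\qquad S(a_z)=0.02+c_0+c_z,\qquad S(b_A)\ge0.02+\frac{c_*}3-\eta\sum_{z\in A}c_z. \tag{9}$$
For the last relation, condition on $J$. The function $W_j$ is then independent of $b_A$ if $A\ne A_j$, and nondecreasing in $b_A$ if $A=A_j$. In particular, equality holds for $A=A_k$.

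*Step 1: the outcome and the negations lose.* By Equation 9,
$$S(y)-S(b_{A_k})\ge c_*/6-0.01>0.003.$$
So $b_{A_k}$ beats $y$. It also follows that $\widehat S(b_{A_k})\le\widehat S(1)/2-0.002$, so the score of $b_{A_k}$ is at least $0.002-\xi$. A negated coordinate has score at most $\xi$, which is smaller.

*Step 2: in Phase I all locks lose.* We have $S(a_{z_k})\le0.02+0.98\cdot0.275$, because $m\ge30$. Since $W_j\ge0.9$, every lock has
$$S(b_A)\ge0.02+0.98\cdot0.9\,(\tfrac13-\eta)\ge0.02+0.98\cdot0.29.$$
Equation 8 applies.

*Step 3: in Phase II the other locks lose, as do the other folds' tags.* Put $\omega_j=(1+2r_j)/3\ge1/3$. For $z\in[m]$,
$$c_z=q\operatorname{avg}\Big[s_j^{\mathbb 1[z\ne z_j]}\big(\omega_j-\eta(1-r_j)\mathbb 1[z\in A_j]\big)\Big].$$
For $l\ne k$ and $z\in[m]\setminus A_k$, this gives
$$c_{z_l}-c_z\ge q\Big(\frac{1-s_l}{3(K-1)}-\eta\Big)\ge q\eta.$$
Thus $A_k$ maximizes $\sum_{z\in A}c_z$ with margin $q\eta$. By Equations 8 and 9, $b_{A_k}$ beats every other lock. Taking $z=z_k$ shows that $a_{z_k}$ beats $a_{z_l}$.

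*Step 4: the remaining tags lose.* Put $\bar s=\operatorname{avg}s_j$. If $\bar s<0.1$, then $c_*-c_0<0.1$, and every tag satisfies
$$S(a_z)-S(b_{A_k})\ge c_0-c_*/3>0.02.$$
So all tags lose to $b_{A_k}$.

Suppose now that $\bar s\ge0.1$, and put $s=e^{-\tau_t}$. On a cell other than $z_j$ we have $W_j=s+(s_j-s)b_{A_j}$, and on cell $z_j$ the weight is at least this. Let $N'_{j,z}$ be the $\widehat P_j$-mass of the part of cell $z$ where $b_{A_j}=1$. Two tags agree outside their own cells, so
$$\widehat S(a_z)-\widehat S(a_{z_k})\ge\operatorname{avg}\big[s(N_{j,z}-N_{j,z_k})+(s_j-s)(N'_{j,z}-N'_{j,z_k})\big]. \tag{10}$$
In Phase I the second term vanishes. In Phase II only $z\notin\{z_1,\dots,z_K\}$ remains to be considered. For such $z$ and $j\ne k$, we have $z\notin A_j$ and $z_k\in A_j$. By E1, $N'_{j,z}-N'_{j,z_k}\ge q\eta-2\xi\ge\gamma_n$ for large $n$.

In both phases, E2 now shows that the right side of Equation 10 is at least $\bar s\gamma_n\ge\gamma_n/10$. By E3 and $\Lambda\ge1$, the tag $a_{z_k}$ strictly beats $a_z$. This completes the induction. ∎

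## Appendix E. Proof of Theorem 3

The cap gives $\|u^t\|_2^2\le2B/n$, and the same bound holds for $\bar u$ and for the comparator $v$. Let $G_k=\sum_{i\in F_k}(v_i-u_i^t)\delta_{x_i}$. Then $G=\sum_kG_k$ is the residual of $u^t$ minus that of $v$. Put
$$E_k=R/K-R_k,\qquad E_k'=G_k-G/K,$$
so that $R-R_k=\kappa R+E_k$ and $\sum_kE_k=\sum_kE_k'=0$.

Given the data and the earlier rounds, $F_k$ is a uniform subset of size $n/K$. The expectation of a convex function of a sum sampled without replacement is at most its value under sampling with replacement (Hoeffding, 1963, Theorem 4, whose proof applies to vectors). Write $\|\mu\|_{\mathcal H}=\sup_{h\in\mathcal H}|\mu h|$. Symmetrization with Equation 4, and a variance calculation, give respectively
$$\mathbb E\big(\|E_k\|_{\mathcal H}+\|E_k'\|_{\mathcal H}\big)\le C\sqrt{\frac{VB}{nK}},\qquad\mathbb E\big(\|E_k\phi\|^2+\|E_k'\phi\|^2\big)\le\frac{CB}{nK}. \tag{11}$$

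**The 0-1 discriminator.** Since $d_k$ maximizes $(\kappa R+E_k)h$ and $\kappa\ge1/2$, we have $Rd_k\ge\Delta(u^t)-4\|E_k\|_{\mathcal H}$. Hence
$$(v-u^t)\cdot g^t=\sum_kG_kd_k\ge\Delta(u^t)-\Delta(v)-\frac4K\sum_k\|E_k\|_{\mathcal H}-\sum_k\|E_k'\|_{\mathcal H}.$$
Summing Equation 3 with $\ell=1$, and using Equations 5 and 11, gives
$$\frac1n\sum_{t<n}\mathbb E\Delta(u^t)\le\frac{\log2B+1}{\sqrt n}+C\sqrt{\frac{KVB}n}.$$

**The kernel discriminator.** The cross terms cancel, so
$$(v-u^t)\cdot g^t=\kappa\langle R\phi,G\phi\rangle+\sum_k\langle E_k\phi,E_k'\phi\rangle.$$
Also $\langle R\phi,G\phi\rangle\ge\frac34\Delta(u^t)^2-\Delta(v)^2$, and we may take $\ell^2/8\le\kappa^2\Delta(u^t)^2+\sum_k\|E_k\phi\|^2$. With $\alpha_t=1/2$, Equation 3 bounds the change in potential by
$$-\tfrac18\Delta(u^t)^2+\Delta(v)^2+\sum_k\big(\|E_k\phi\|^2+\|E_k'\phi\|^2\big).$$
Summing, and using Equations 5 and 11, gives $\frac1n\sum_{t<n}\mathbb E\Delta(u^t)^2\le CB/n$.

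In both cases the bound for $\bar u$ follows from the convexity of $\Delta$. For training predictions the same calculations apply with $\kappa=1$ and without the terms $E_k$ and $E_k'$. Equation 11 is then unnecessary, and so is the cap. ∎
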